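\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of shaping the region of attraction\\
in Koopman-based feedback design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Koopman-based feedback design of Str\"asser et al.\ certifies a region of attraction by linear matrix inequalities (LMIs), once an ellipsoid enclosing the lifted state has been fixed.
We study how far this region, measured by its inradius, can be enlarged for continuous-time plants with an exact bilinear lifting and unconstrained inputs.
The gain-scheduled LMIs certify no region that linear feedback does not, so only the choice of the ellipsoid matters.
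If some choice certifies a lifted region with semi-axes between $1$ and $\kappa$, then the unit ball certifies the radius $1/\kappa$.
When the number of inputs may grow, we prove that beating this by more than an absolute constant is NP-hard.
With only two inputs, but exponentially large coefficients, the best radius is NP-hard to approximate within $2^{N^k}$, where $N$ is the lifted dimension and $k$ is any constant.
Two further bounds hold for all design methods.
For quartic plants with many inputs, it is NP-hard to distinguish an LMI-certifiable ball from the existence of a much smaller state that no input steers to the origin.
Finally, we give a quadratic plant with $m$ inputs for which the LMIs certify every ball, while any reliable guarantee of radius $R$ needs at least order $R^{2^m}$ noisy samples from the unit box.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ifting} a control-affine system by means of the Koopman operator yields a bilinear model that can be estimated from data.
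Robust control then turns bounds on the estimation error into guarantees for the nonlinear plant, see the surveys~\cite{overview,tutorial}.
These guarantees are usually regional, and their value depends on the size of the certified region of attraction (RoA).

Str\"asser, Schaller, Worthmann, Berberich, and Allg\"ower~\cite{source} treat the lifted state in the bilinear term as an uncertainty in a prescribed ellipsoid, which leads to linear matrix inequalities (LMIs).
They offer two devices for enlarging the RoA: a gain-scheduled feedback and a heuristic for the shape of the ellipsoid.
Their examples show that the shape matters, and they ask for a rigorous study of its effect~\cite[Sec.~V]{source}.
For a single input, one can identify the ellipsoid with the RoA and search over a scalar multiplier~\cite{khlebnikov}; see also~\cite{hemati}.
More recent designs avoid the ellipsoid through sum-of-squares programming~\cite{sos,xie}.

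The known negative results concern other questions.
The work~\cite{hanna} restricts the existence of global quadratic control Lyapunov functions for homogeneous bilinear models.
General bilinear matrix inequalities~\cite{toker} and static output-feedback stabilization~\cite{lofberg} are NP-hard.
So is exact quadratic programming with a single nonconvex direction~\cite{pardalos}.
It is also NP-hard to decide whether a ball lies in the RoA of a cubic vector field~\cite{ahmadi}, but the stable instances there do not come with an LMI certificate.
On the statistical side, learning to stabilize a linear system from trajectories can take exponentially many samples in the dimension~\cite{tsiamis}.

In this work, we bound what the two devices of~\cite{source} can achieve.
All our plants satisfy the invariance assumption of~\cite{source}, and inputs are unconstrained.
We first observe that gain scheduling has no effect on the certifiable regions.
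We then show that, for a growing number of inputs, the unit ball is worst-case optimal up to a constant among all polynomial-time choices of the ellipsoid, unless $\mathrm{P}=\mathrm{NP}$.
Our main result is that two inputs already make the best inradius NP-hard to approximate within exponential factors, if coefficients are given in binary.
This holds although fixing three scalars makes the problem convex.
Finally, we give two lower bounds for polynomial plants with many inputs that no other design method can avoid.
One concerns computation, and the other is a doubly exponential bound on the number of noisy samples taken in a fixed box.

Section~\ref{sec:prelim} recalls the design and reduces it to one matrix inequality.
Section~\ref{sec:ball} treats the unit ball and Section~\ref{sec:two} the case of two inputs.
Section~\ref{sec:any} contains the bounds for arbitrary methods, and Section~\ref{sec:conclusion} concludes.

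\emph{Notation:~}
Norms are Euclidean or spectral unless indicated, and $\|y\|_P^2=y^\top Py$.
We use $\succ$, $\succeq$ for the definite orderings, $\otimes$ for the Kronecker product, and $e_i$ for unit vectors.
The set $[a:b]$ consists of the integers from $a$ to $b$, and $[\star]^\top XY$ means $Y^\top XY$.
For a scalar state $\xi$, the corresponding diagonal entry of $P$ is $P_\xi$.

\section{Preliminaries}\label{sec:prelim}

We state the design of~\cite{source} in Section~\ref{sec:setting} and eliminate most of its variables in Section~\ref{sec:elim}.

\subsection{Problem setting}\label{sec:setting}

Consider $\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i$ with $x\in\R^n$, $f(0)=0$, and locally bounded measurable inputs.
Let $z=\hat\Phi(x)\in\R^N$ be a lifting with $\hat\Phi(0)=0$ whose first $n$ entries are $x$.
As in~\cite[Ass.~2]{source}, the span of these observables and the constant function is invariant, so that
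\begin{equation}\label{eq:model}
 \dot z=Az+B_0u+\sum_{i=1}^m u_iB_iz
\end{equation}
holds exactly.
We call the plant \emph{bilinear} if $\hat\Phi(x)=x$.
Except in Section~\ref{sec:data}, the matrices in~\eqref{eq:model} are known.

The user fixes an error level $c_r>0$ and a symmetric matrix
\begin{equation}\label{eq:Pi}
 \Pi=\begin{bmatrix}Q_z&S_z\\S_z^\top&R_z\end{bmatrix}
 =\begin{bmatrix}\tilde Q&\tilde S\\\tilde S^\top&\tilde R\end{bmatrix}^{-1},
 \quad Q_z\prec0,\quad R_z>0.
\end{equation}
This matrix describes the uncertainty ellipsoid $\{z\mid z^\top Q_zz+2S_z^\top z+R_z\ge0\}$.
By a Schur complement, $\Pi$ is invertible and $\tilde R>0$.
The decision variables are $P\succ0$, $L\in\R^{m\times N}$, $L_w\in\R^{m\times mN}$, $0\prec\Lambda\in\R^{m\times m}$, and $\tau,\nu>0$.
Put $\tilde B=[B_1\ \cdots\ B_m]$ and $K_w=L_w(\Lambda^{-1}\otimes I_N)$.
In the form used in the proof of~\cite[Thm.~7]{source}, the two LMIs require
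\begin{equation}\label{eq:incl}
 \Pi\succeq\nu\diag(-P^{-1},1)
\end{equation}
and, for all $(y,\eta,\xi,\zeta)\ne0$ and $\chi=B_0^\top y+\eta+\zeta$,
\begin{multline}\label{eq:lmi}
 [\star]^\top
 \begin{bmatrix}\Lambda\otimes\tilde Q&\Lambda\otimes\tilde S\\
 \Lambda\otimes\tilde S^\top&\Lambda\otimes\tilde R\end{bmatrix}
 \begin{bmatrix}\tilde B^\top y+K_w^\top\chi\\-\eta\end{bmatrix}-\tau\|y\|^2\\
 -2y^\top(PA^\top y+P\xi+L^\top\chi)
 +\frac{\tau(\|\xi\|^2+\|\zeta\|^2)}{2c_r^2}>0.
\end{multline}
Then $u=(I-K_w(I_m\otimes z))^{-1}LP^{-1}z$ is exponentially stabilizing on $\{x\mid\hat\Phi(x)^\top P^{-1}\hat\Phi(x)\le1\}$.
It remains so under model errors of norm at most $c_r(\|z\|+\|u\|)$.
The choice $L_w=0$ gives a feedback that is linear in $z$.

We say that $\Pi$ \emph{certifies} $P$ \emph{at level} $c_r$ if~\eqref{eq:incl} and~\eqref{eq:lmi} hold for some values of the remaining variables.
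We call $P$ \emph{certifiable} if this is the case for some $\Pi$ and some $c_r>0$.
The \emph{radius} $\rho(P)=\lambda_{\min}(P)^{1/2}$ is the inradius of the lifted RoA.

\begin{remark}
The matrix displayed in~\cite[Thm.~7]{source} differs from the factorization~\eqref{eq:lmi} by the sign of its $(4,3)$ block.
This only affects terms containing both $L_w$ and $\zeta$.
Our infeasibility arguments use $\zeta=0$ and our constructions use $L_w=0$, so all lower bounds hold for either sign.
\end{remark}

\subsection{Elimination of the controller and the ellipsoid}\label{sec:elim}

Define
\begin{equation*}
 W(P,\Lambda)=B_0\Lambda B_0^\top-AP-PA^\top-\sum_{i,j=1}^m\Lambda_{ij}B_iPB_j^\top .
\end{equation*}
The matrices in~\eqref{eq:Pi} form a convex set of invertible matrices.
Differentiating the inverse along a segment shows that inversion reverses the order on this set.
Thus, \eqref{eq:incl} implies
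\begin{equation}\label{eq:inverse}
 \Pi^{-1}\preceq\nu^{-1}\diag(-P,1).
\end{equation}

\begin{proposition}\label{prop:elim}
a) If $\Pi$ certifies $P$ at level $c_r$, then it also does so with $L_w=0$. Moreover, $W(P,\Lambda)\succ0$ for some $\Lambda\succ0$.

b) Let $P\succ0$, $\Lambda\succeq0$, and $W(P,\Lambda)\succeq\omega I$ with $\omega>0$.
Then $\Pi=\diag(-P^{-1},1)$ certifies $P$ with $L_w=0$ at every level $c_r\le\omega/(3\|P\|+3\|\Lambda B_0^\top\|)$.
\end{proposition}
\begin{proof}
a) Let $\mathcal Q$ be the quadratic form in~\eqref{eq:lmi} with $L$ and $L_w$ replaced by zero.
On $\{\chi=0\}$ it agrees with the original form and is therefore positive definite.
On $\{y=0\}$ it is positive definite since $\tilde R>0$.
By the projection lemma~\cite{gahinet}, these two properties imply that $\mathcal Q-2y^\top L^\top\chi$ is positive definite for some $L$.
This is the first claim.

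Next, put $\xi=0$, $\zeta=0$, and $\eta=-B_0^\top y$ in~\eqref{eq:lmi}.
With $v_i=(B_i^\top y,\,e_i^\top B_0^\top y)$, we obtain
$\sum_{i,j}\Lambda_{ij}v_i^\top\Pi^{-1}v_j>2y^\top APy$ for $y\neq0$.
Hence, \eqref{eq:inverse} gives $W(P,\Lambda/\nu)\succ0$.

b) Suppose first that $\Lambda\succ0$.
Take $\nu=1$, $\tau=\omega/2$, and $L=-\Lambda B_0^\top$.
Minimizing~\eqref{eq:lmi} over $(\eta,\xi,\zeta)$ leaves the form of
\[
 W(P,\Lambda)-\tau I-\tfrac{2c_r^2}{\tau}(P^2+L^\top L)\succeq\left(\tfrac12-\tfrac49\right)\omega I.
\]
A singular $\Lambda$ is replaced by $\Lambda+\epsilon I$ with small $\epsilon>0$.
\end{proof}

Thus, $P$ is certifiable if and only if $W(P,\Lambda)\succ0$ for some $\Lambda\succ0$.
In particular, the enlargement attributed to gain scheduling in~\cite{source} cannot stem from a larger feasible set of~\eqref{eq:incl} and~\eqref{eq:lmi}.
This is an instance of the classical fact that full information offers no advantage over state feedback in continuous-time $\mathcal H_\infty$ control without disturbance feedthrough~\cite{dgkf}.
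The argument does not apply to the discrete-time design in~\cite{gs}.

\section{Worst-case optimality of the unit ball}\label{sec:ball}

The simplest uncertainty ellipsoid is the unit ball, i.e., $\Pi=\diag(-I,1)$.
The following theorem shows that it loses at most the eccentricity of the best RoA, and that no efficient choice has a better guarantee up to a constant.

\begin{theorem}\label{thm:ball}
There is an absolute constant $C$ such that the following holds for every integer $\kappa>C$.

a) If some $\Pi$ certifies a matrix $I\preceq P\preceq\kappa^2I$ at level $c_r$, then the unit ball certifies a radius of at least $1/\kappa$ at the same level.

b) For bilinear plants with an arbitrary number of inputs, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item some $I\preceq P\preceq\kappa^2I$ is certified at level $1/(6\kappa^2)$;
\item every certifiable $P$ satisfies $\rho(P)<C/\kappa$.
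\end{itemize}
The coefficients can be taken from a finite set that depends only on $\kappa$.
\end{theorem}
\begin{proof}
We first prove a), then construct the plant for b) and analyze its two cases.

\textit{Part I: The unit ball:~}
Take a solution with $L_w=0$.
By~\eqref{eq:inverse} and $P\succeq I$, inequality~\eqref{eq:lmi} stays valid when $(\Pi,\Lambda)$ is replaced by $(\diag(-I,1),\Lambda/\nu)$.
It is linear in $(P,L,\Lambda,\tau)$, so we may divide these variables by $\kappa^2$.
Since $P/\kappa^2\preceq I$, condition~\eqref{eq:incl} then holds with $\nu=1$.

\textit{Part II: The plant:~}
Let $A_0=\diag(1,\dots,6)$, let $\mathbf 1\in\R^6$ be the vector of ones, and put
$\hat A=\left[\begin{smallmatrix}A_0&\mathbf 1\\0&-1\end{smallmatrix}\right]$.
The pair $(\hat A,e_7)$ is controllable, so $\hat AX+X\hat A^\top\prec e_7e_7^\top$ for some $X\succ0$.
By scaling, there are an integer $a\ge1$ and a matrix $\hat P$ with
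\[
 I\preceq\hat P\preceq a^2I,\qquad
 a^2e_7e_7^\top-\hat A\hat P-\hat P\hat A^\top\succeq14I.
\]
Set $C=6a^2$ and $g=\kappa/a\ge1$.

Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable~\cite{tovey}.
Write $o\sim o'$ if $o$ and $o'$ are occurrences of complementary literals.
For each clause $j$ there are at most six pairs $(o,o')$ with $o\in j$ and $o'\sim o$.
Assign distinct standard unit vectors $d_{oo'}\in\R^6$ to them.
The plant has a state $c_j\in\R^6$ for each clause, and a scalar state $w_o$ and an input $u_o$ for each occurrence:
\begin{align*}
 \dot c_j&=A_0c_j+\frac1g\mathbf 1\sum_{o\in j}w_o
 +\frac1a\sum_{o\in j}\sum_{o'\sim o}d_{oo'}w_{o'}u_o,\\
 \dot w_o&=-w_o+gu_o.
\end{align*}

\textit{Part III: Satisfiable formulas:~}
Fix a satisfying assignment and call one true occurrence in each clause \emph{active}.
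Let $\Lambda$ be diagonal, with $\Lambda_{oo}=a^2$ for active $o$ and zero otherwise.
Let $P$ be block diagonal, with the block $T\hat PT$, $T=\diag(I_6,g)$, for $c_j$ and its active $w_o$, and with $P_{w_o}=1$ for inactive $o$.
Then $I\preceq P\preceq\kappa^2I$, and $W(P,\Lambda)$ is block diagonal over the clauses.

If $o$ is active and $o'\sim o$, then $o'$ is inactive.
The bilinear term therefore subtracts at most $I_6$ from the $c_j$ block.
Let $y=(y_c,y_w)$ and $y_o$ be the active and inactive parts of a test vector for one clause.
The quadratic form of $W$ is at least
\[
 13\|y\|^2+\sum_{o\text{ inactive}}\left(2y_o^2-\tfrac2gy_o\mathbf 1^\top y_c\right).
\]
Each of the at most two summands is at least $y_o^2-6\|y\|^2$.
Hence, $W\succeq I$.
As $\|\Lambda B_0^\top\|=a\kappa\le\kappa^2$, Proposition~\ref{prop:elim}b) gives the first case.

\textit{Part IV: Unsatisfiable formulas:~}
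Suppose that $W(P,\Lambda)\succ0$ with $\Lambda\succ0$ and $\rho=\rho(P)\ge C/\kappa$.
We construct a satisfying assignment.
Call $o$ \emph{blocked} if $P_{w_{o'}}\ge3a^2$ for some $o'\sim o$.
Fix a clause $j$, with blocked occurrences $\mathcal B$ and remaining occurrences $\mathcal F$.
Put $h=(A_0+I)^{-1}\mathbf 1$, so that $\|h\|<1$, and define $Y$ by $Yx=c_j+g^{-1}h\sum_{o\in\mathcal B}w_o$.
Then
\[
 YAx=A_0Yx+\frac1g\mathbf 1\sum_{o\in\mathcal F}w_o,
 \qquad YB_0u=h\sum_{o\in\mathcal B}u_o.
\]
In $\tr(YWY^\top)>0$, the term from $B_0$ is at most $3\sum_{o\in\mathcal B}\Lambda_{oo}$.
Since the $d_{oo'}$ are orthonormal, the bilinear term subtracts
\[
 a^{-2}\sum_{o\in j}\sum_{o'\sim o}\Lambda_{oo}P_{w_{o'}}\ge3\sum_{o\in\mathcal B}\Lambda_{oo}.
\]
Consequently, $\tr(YAPY^\top)<0$.
With $s=\tr(YPY^\top)\ge6\rho^2$, the bound $A_0\succeq I$ and the Cauchy--Schwarz inequality give
$s<g^{-1}\sqrt{6s}\sum_{o\in\mathcal F}P_{w_o}^{1/2}$.
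Thus, some $o\in\mathcal F$ satisfies $P_{w_o}^{1/2}>g\rho/3\ge2a$.

Select such an occurrence in every clause.
It is not blocked, but it blocks all complementary occurrences.
Hence, no two selected literals are complementary, and making them true satisfies the formula.
\end{proof}

A proposed rational solution of the LMIs can be checked in polynomial time.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can therefore always return a solution of radius $C/\kappa$ under the hypothesis of~a).
This covers the heuristic~\cite[Proc.~8]{source} and its iterations, as long as they run in polynomial time.

\section{Inapproximability with two inputs}\label{sec:two}

The previous reduction stores a truth assignment in the many entries of $\Lambda$.
A single input leaves no room for this.
Indeed, $\Lambda/(1+\epsilon)\preceq\Lambda'\preceq\Lambda$ implies
\[
 W\bigl(P/(1+\epsilon),\Lambda'\bigr)\succeq W(P,\Lambda)/(1+\epsilon),
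\]
and $W$ is affine in $P$.
For $m=1$ and $\Lambda\in[1/T,T]$, a geometric grid of $O(\epsilon^{-1}\log T)$ semidefinite programs thus finds the best radius within a factor $1+\epsilon$.

For $m=2$, a rank-one multiplier also has a direction.
We encode an NP-complete problem in this direction in Section~\ref{sec:encode}, and build a plant that checks the encoding in Section~\ref{sec:realize}.

\subsection{Encoding in one real number}\label{sec:encode}

The NP-complete problem \textsc{Subset Sum}~\cite{garey} asks whether some subset of given positive integers $s_1,\dots,s_q$ sums to a given integer $s_0$.
We consider polynomials $\theta=(\theta_0,\dots,\theta_K)$ in $t$ defined by
\begin{equation}\label{eq:slp}
 \theta_0=1,\quad\theta_1=t,\quad
 \theta_k=(\alpha_k^\top\theta)(\beta_k^\top\theta),\quad k\in[2:K],
\end{equation}
where $\alpha_k,\beta_k\in\mathbb Z^{K+1}$ are supported in $[0:k-2]$ and $\alpha_2=\beta_2=0$.
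The next lemma is a quantitative variant of Plaisted's encoding by roots of unity~\cite{plaisted}.
Chebyshev polynomials were used for the same purpose in~\cite{perrucci}.

\begin{lemma}\label{lem:encode}
From an instance of \textsc{Subset Sum} one can compute in polynomial time a recursion~\eqref{eq:slp} with $K\ge3$, a vector $\gamma\in\mathbb Q^{K+1}$, and an integer $M\ge3$ with these properties:
\begin{enumerate}
\item $\|\alpha_k\|,\|\beta_k\|\le3$, and $|\alpha_k^\top\theta|,|\beta_k^\top\theta|\le1$ on $[-1,1]$.
\item If the instance is solvable, then $\gamma^\top\theta$ vanishes at some $t=(1-\vartheta^2)/(1+\vartheta^2)$ with $\vartheta\in\R$ and $1+\vartheta^2\le M^2$.
\item Otherwise, $\gamma^\top\theta\ge1$ on $[-1,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_1,\dots,p_q$ be the first odd primes, $M=\prod_ip_i$, and $S=\sum_{i\ge1}s_i$.
With the Chebyshev polynomials $T_e(\cos\varphi)=\cos(e\varphi)$, define
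\begin{align*}
 F_0&=-s_0+\sum_{i=1}^q\frac{s_i}{p_i}\sum_{l=0}^{p_i-1}T_{lM/p_i},\\
 F&=2F_0^2+10S^2(1-T_M).
\end{align*}
At $t=\cos(2\pi r/M)$, $r\in\mathbb Z$, we have $T_M=1$ and $F_0=-s_0+\sum_{i:\,p_i\mid r}s_i$.
By the Chinese remainder theorem and the symmetry $r\mapsto M-r$, every subset arises for some $0\le r\le(M-1)/2$.
For $\vartheta=\tan(\pi r/M)$ we have $1+\vartheta^2\le\sin^{-2}(\pi/(2M))\le M^2$.
This gives 2) for $F$.

If the instance is unsolvable, let $\delta\le\pi/M$ be the distance from $\varphi$ to $(2\pi/M)\mathbb Z$ and put $y=SM\delta$.
The function $F_0(\cos\varphi)$ has Lipschitz constant at most $SM$, so $|F_0|\ge1-y$.
Further, $1-T_M\ge(M\delta)^2/5$.
Thus, $F\ge2\max\{1-y,0\}^2+2y^2\ge1$.

It remains to write $F=\gamma^\top\theta$.
Since $2T_eT_f=T_{e+f}+T_{|e-f|}$, the polynomial $F$ is a rational combination of polynomially many $T_e$ with $e\le2M$.
Each of them is reached with $O(\log M)$ products by updating pairs $(T_e,T_{e+1})$ through $T_{2e}=2T_e^2-1$ and $T_{2e+1}=2T_eT_{e+1}-t$.
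Store these products in $\theta_3,\theta_5,\dots$, and put $\alpha_k=\beta_k=0$ for even $k$.
Every Chebyshev polynomial used then equals $\theta_0$, $\theta_1$, $2\theta_k-\theta_0$, or $2\theta_k-\theta_1$ with $k$ odd.
This gives the support condition and 1).
\end{proof}

\subsection{Realization as a bilinear plant}\label{sec:realize}

We verify a product $\theta_k$ by two linear tests on an auxiliary number $b$, as in von Staudt's geometric construction of multiplication.
Write vectors in $\R^{K+2}$ as $z=(a_0,\dots,a_K,b)$, with unit vectors $e_0,\dots,e_K,e_b$, and extend $\alpha_k$, $\beta_k$, $\gamma$, $\theta$ by a zero entry.
Define
\[
 E_kz=\sum_{j<k}a_je_j+b\beta_k,\qquad E_k'z=a_k\alpha_k-be_0,
\]
and $\ell_k=\sum_{j\le k}\theta_je_j$.
Only $\ell_k$ depends on $t$.
We have $\|E_k\|^2,\|E_k'\|^2\le10$, and~\eqref{eq:slp} gives
\begin{equation}\label{eq:ell}
 \ell_k=E_k^\top\ell_{k-1}+(\beta_k^\top\theta)E_k'^{\top}\ell_{k-2},\qquad k\in[2:K].
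\end{equation}
For $v\in\R^2$, let $Y(v)z=\bigl((a_0+a_1)v_1,(a_0-a_1)v_2\bigr)$. Then
\begin{equation}\label{eq:Y}
 Y(v)^\top v=\|v\|^2\ell_1\quad\text{for}\quad t=(v_1^2-v_2^2)/\|v\|^2 .
\end{equation}

The state consists of blocks $x^{(i)}$, $i=1,2,\dots$, with dynamics
\begin{equation}\label{eq:plant}
 \dot x^{(i)}=\tfrac12\varsigma_i\Omega^{2i}x^{(i)}+\Omega^i\,\psi_i(x,u).
\end{equation}
The blocks, their signs $\varsigma_i$, and the terms $\psi_i$ are as follows.
\begin{center}\small
\begin{tabular}{lcl}
block&sign&$\psi_i$\\\hline
$c\in\R$&$+$&$2u_1$\\
$h\in\R$&$-$&$hu_1/2$\\
$z_K$&$-$&$(He_b+Gc\gamma)u_1$\\
$z_k$, $1\le k<K$&$-$&$(He_b+E_{k+1}z_{k+1}+E_{k+2}'z_{k+2})u_1$\\
$y\in\R^2$&$-$&$Y(u)z_1$\\
$w\in\R$&$-$&$u^\top y$\\
$g_w\in\R$&$+$&$(2+w/H_0)u_1$\\
$g_\xi\in\R$&$+$&$(2+\xi/H)u_1$
\end{tabular}
\end{center}
Here, $z_k\in\R^{K+2}$, terms with index $K+1$ are omitted, and there is one block $g_\xi$ for each scalar entry $\xi$ of $z_1,\dots,z_K$.
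The dimension is $N=O(K^2)$.
For an integer $\Gamma\ge2$, we set
\begin{gather*}
 H_0=2\cdot10^KM^2,\qquad G=H_0(9\Gamma)^{K+3},\\
 G_1=G\lceil1+\|\gamma\|_1\rceil,\quad H=2\cdot10^KG_1,\quad\Omega=8N^5H^{12}.
\end{gather*}
The plant is computable in time polynomial in the instance length and $\log\Gamma$, and $N$ does not depend on $\Gamma$.

The term $He_bu_1$ lets a certificate choose $b$ freely in each block.
The separated time scales allow one input to do so in all blocks at once.
They also prevent the two tests arriving at $z_k$ from cancelling each other.

\begin{theorem}\label{thm:two}
Consider the two-input bilinear plant~\eqref{eq:plant}.
If the instance of \textsc{Subset Sum} is solvable, then some $P\succeq I$ is certified at level $\Omega^{-N-2}$.
Otherwise, every certifiable $P$ satisfies $\rho(P)\le1/\Gamma$.

Consequently, for each fixed $k$, it is NP-hard to approximate the supremum of the certifiable radii within the factor $2^{N^k}$.
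This holds for bilinear plants with $m=2$, diagonal $A$, and rational coefficients given in binary.
\end{theorem}
\begin{proof}
Let $D$ be diagonal with entries $\Omega^i$ on block $i$.
Write $B_j=D\bar B_j$, $\bar B(v)=v_1\bar B_1+v_2\bar B_2$, and $\mathcal M(P)=\sum_{j,l=1}^2\Lambda_{jl}\bar B_jP\bar B_l^\top$.
The blocks of $\bar W=D^{-1}W(P,\Lambda)D^{-1}$ are
\begin{equation}\label{eq:blocks}
 \bar W_{ij}=\bigl[\bar B_0\Lambda\bar B_0^\top-\mathcal M(P)\bigr]_{ij}-\varkappa_{ij}P_{ij},
\end{equation}
where $\varkappa_{ij}=(\varsigma_i\Omega^{i-j}+\varsigma_j\Omega^{j-i})/2$.
Thus, $\varkappa_{ii}=\varsigma_i$ and $|\varkappa_{ij}|\ge\Omega/4$ for $i\ne j$.
We denote the diagonal blocks of $z_k$ and $y$ by $P_k$ and $P_y$.
Parts I and II treat solvable instances, and Parts III and IV unsolvable ones.

\textit{Part I: The diagonal blocks:~}
Take $\vartheta$ and $t$ from Lemma~\ref{lem:encode}, $v=(1,\vartheta)$, and $\Lambda=vv^\top$.
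With $\alpha_1=0$, let $J_k$ and $J_k'$ be the orthogonal projectors onto
\begin{align*}
 \mathcal S_k&=\{z\mid\ell_k^\top z=0,\ b=a_k\alpha_k^\top\theta\},\\
 \mathcal S_k'&=\{z\mid\ell_k^\top z=0,\ b=0\}.
\end{align*}
For $k\ge2$, we have $E_k'\mathcal S_k\subseteq\mathcal S_{k-2}'$ by definition, and then $E_k\mathcal S_k\subseteq\mathcal S_{k-1}'$ by~\eqref{eq:ell}.
Moreover, $\gamma\in\mathcal S_K'$.
Every unit vector in $\mathcal S_k'$ has the form $z-be_b$ with $z\in\mathcal S_k$, $\|z\|^2\le2$, and $|b|\le1$.
Therefore,
\begin{equation}\label{eq:proj}
 J_k'\preceq4J_k+2e_be_b^\top.
\end{equation}

Put $\eta_k=100^{K+1-k}$ and define a block-diagonal $\bar P\succeq2I$ by
\begin{gather*}
 \bar P_k=\eta_k(I+G_1^2J_k),\qquad\bar P_y=2I+Y(v)\bar P_1Y(v)^\top,\\
 \bar P_w=2+v^\top\bar P_yv,
\end{gather*}
with all other diagonal entries equal to $2$.
Since $J_1\ell_1=0$, equation~\eqref{eq:Y} gives $\bar P_w\le2+2M^2+2M^4\eta_1\le H_0^2$.
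Further, $\|\bar P_k\|\le H^2$.
For $P=\bar P$, the diagonal blocks of~\eqref{eq:blocks} are therefore $2$ for $c$ and $w$, $3/2$ for $h$, $2I$ for $y$, and at least $1$ for $g_w$ and each $g_\xi$.

By the inclusions above, the $z_k$ block of $\mathcal M(\bar P)$ is at most $\frac15\eta_k(I+G_1^2J_k')$, also for $k=K$.
With~\eqref{eq:proj}, the $z_k$ block of~\eqref{eq:blocks} is at least
\[
 \tfrac45\eta_kI+\bigl(H^2-\tfrac25\eta_kG_1^2\bigr)e_be_b^\top\succeq I.
\]

\textit{Part II: Removing the off-diagonal blocks:~}
Let $Z=\bar B_0\Lambda\bar B_0^\top-\mathcal M(\bar P)$.
Define the symmetric matrix $\tilde P$ by $\tilde P_{ii}=0$ and $\tilde P_{ij}=Z_{ij}/\varkappa_{ij}$ for $i\ne j$.
For $P=\bar P+\tilde P$, equation~\eqref{eq:blocks} and Part I give $\bar W\succeq I-\mathcal M(\tilde P)$.

The entries of the $\bar B_j$ are bounded by $H$, and $2M\le H$.
Hence, $\|\bar B(v)\|\le NH^2$, $\|\bar P\|\le H^4$, and $\|Z\|_{\mathrm F}\le N^3H^8$.
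It follows that $\|\tilde P\|\le4N^3H^8/\Omega\le\frac12$ and $\|\mathcal M(\tilde P)\|\le4N^5H^{12}/\Omega=\frac12$.
Thus, $P\succeq I$ and $W(P,\Lambda)\succeq I/2$.
As $\|P\|+\|\Lambda B_0^\top\|\le\Omega^{N+1}$, Proposition~\ref{prop:elim}b) proves the first claim.

\textit{Part III: Different blocks are almost uncorrelated:~}
Now let $P,\Lambda\succ0$ be arbitrary with $\bar W\succ0$, and put $\lambda=\Lambda_{11}$.
The diagonal entries of~\eqref{eq:blocks} for $c$, $h$, $g_w$, and $g_\xi$ yield, respectively,
\begin{equation}\label{eq:apriori}
 P_c<4\lambda,\quad\lambda<4,\quad P_w<4H_0^2,\quad P_\xi<4H^2.
\end{equation}
Restrict the positive definite matrix $\bar W+\mathcal M(P)$ to $z_1,\dots,z_K$.
Its diagonal entries are at most $\lambda H^2+P_\xi\le8H^2$, so all its entries have modulus at most $8H^2$.
The entries of $\bar B_0\Lambda\bar B_0^\top$ are bounded by $4H^2$.
By~\eqref{eq:blocks}, each entry of $P$ that couples two different $z$ blocks has modulus at most $48H^2/\Omega$.

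\textit{Part IV: Decoding the multiplier:~}
Put $v=(\Lambda_{11},\Lambda_{21})/\sqrt\lambda$, so that $\Lambda\succeq vv^\top$ and $\|v\|^2\ge\lambda$.
Define $t\in[-1,1]$ by~\eqref{eq:Y}, and let $r_k=\ell_k^\top P_k\ell_k$ and $r_0=0$.
Since $\mathcal M(P)\succeq\bar B(v)P\bar B(v)^\top$, the blocks of $w$ and $y$ give
\[
 4H_0^2>P_w\ge v^\top P_yv\ge\|v\|^4r_1\ge\lambda^2r_1.
\]
Next, test the $z_k$ block of~\eqref{eq:blocks} with $\ell_k$.
The term from $\bar B_0$ vanishes because $\ell_k^\top e_b=0$.
As $\|\ell_k\|^2\le N$, Part III bounds the cross term between $z_{k+1}$ and $z_{k+2}$ by $960N^2H^2\lambda/\Omega\le\lambda$.
For $k<K$, we obtain
\[
 \|E_{k+1}^\top\ell_k\|_{P_{k+1}}^2+\|E_{k+2}'^{\top}\ell_k\|_{P_{k+2}}^2\le r_k/\lambda+1.
\]
Combining this with~\eqref{eq:ell}, $|\beta_k^\top\theta|\le1$, and $\beta_2=0$ yields
\[
 r_k\le2(r_{k-1}+r_{k-2})/\lambda+4,\qquad k\in[2:K].
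\]
Since $\lambda<4$, induction gives $r_k\le H_0^2(20/\lambda)^{k+1}$.

For $k=K$, the same test gives $r_K\ge\lambda G^2P_c(\gamma^\top\theta)^2$.
If the instance is unsolvable, then $\gamma^\top\theta\ge1$.
Using~\eqref{eq:apriori}, we conclude that
\[
 G^2P_c\le H_0^2(20/\lambda)^{K+2}\le H_0^2(80/P_c)^{K+2}.
\]
By the choice of $G$, this implies $\rho(P)^2\le P_c\le\Gamma^{-2}$.
The last statement follows with $\Gamma=2^{N^k+1}$.
\end{proof}

Theorem~\ref{thm:two} separates one input from two.
In the solvable case, the multiplier can be perturbed to have eigenvalues in $[1/T,T]$ with $\log T$ polynomial in the size of the plant.
Under this very promise, polynomially many semidefinite programs suffice for $m=1$.
Unlike Theorem~\ref{thm:ball}, the result uses exponentially large coefficients and does not exclude pseudo-polynomial algorithms.

\section{On other design methods}\label{sec:any}

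So far, the small regions were limitations of the LMIs.
In this section, they are limitations of the plant, so the bounds apply to any controller and any Lyapunov function.

Both constructions use the system $\dot c=c-w$, $\dot w=-w+u$.
Its matrices $(A_*,e_2)$ and $P_*=\left[\begin{smallmatrix}2&3\\3&10\end{smallmatrix}\right]$ satisfy $I\preceq P_*\preceq11I$ and
\begin{equation}\label{eq:star}
 100e_2e_2^\top-A_*P_*-P_*A_*^\top\succeq I+19e_2e_2^\top.
\end{equation}
Write $\langle\varphi\rangle=\int_0^\infty e^{-t}\varphi(t)\,\mathrm dt$.
We need two elementary facts.
\begin{itemize}
\item[(F1)] If $\dot c=c-\varphi$ with $c$ and $\varphi$ bounded, then $c(0)=\langle\varphi\rangle$.
\item[(F2)] If $\dot w=-w+(1-\epsilon w)u$ with $\epsilon>0$ and $w(0)=0$, then $w(t)<1/\epsilon$ for every input and all $t\ge0$.
\end{itemize}
Both follow from variation of constants.
For (F2), apply it to $y=1-\epsilon w$, which solves $\dot y=1-(1+\epsilon u)y$.

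\subsection{Computation}

\begin{theorem}\label{thm:plant}
Fix an integer $\Gamma>2$.
Consider polynomial plants of degree four with an arbitrary number of inputs, given together with an invariant monomial dictionary.
It is NP-hard to distinguish between the following cases:
\begin{itemize}
\item the LMIs certify an RoA containing $\{x\mid\|x\|\le1/2\}$;
\item some state of norm $1/\Gamma$ cannot be steered asymptotically to the origin by any input.
\end{itemize}
\end{theorem}
\begin{proof}
We reduce from \textsc{One-in-Three 3SAT} without negations~\cite{garey}, which we encode by a quartic form as in~\cite{ahmadi2}.
For $w=(w_0,\dots,w_k)$, let
\[
 q(w)=\sum_{i=1}^k(w_i^2-w_0^2)^2+w_0^2\sum_{\{i,j,l\}}(w_i+w_j+w_l+w_0)^2,
\]
where the second sum runs over the clauses.
Let $\mu_j(w)$ collect the monomials of degree $j$, and write $q=\mathbf q^\top\mu_4$.
The plant is
\begin{align*}
 \dot c&=c-w_0/G,&\dot w&=-w+u,\\
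 \dot s&=s-p+\epsilon q(w),&\dot p&=-p+(1-p/20)u',
\end{align*}
with inputs $(u,u')$ and the invariant lifting $(x,\mu_2,\mu_3,\mu_4)$.
We set $\beta=2\|\mathbf q\|_1(60N)^3$, $G=80\beta\Gamma^4$, and $\epsilon=1/(\beta G^3)$.

\textit{Part I: Unsolvable instances:~}
We claim that $q(w)\ge w_0^4/4$.
By homogeneity, it suffices to take $w_0=1$.
The claim is clear if some $|w_i^2-1|\ge1/2$.
Otherwise, each $w_i$ is within $1/2$ of its sign.
For these signs, some clause sum has modulus at least $2$.
That sum has modulus at least $1/2$ at $w$, which proves the claim.

Start at $c=1/\Gamma$ with all other states zero, and suppose that $x(t)\to0$.
Then (F1) gives $\langle w_0\rangle=G/\Gamma$ and, with Jensen's inequality,
$\langle p\rangle=\epsilon\langle q(w)\rangle\ge\epsilon G^4/(4\Gamma^4)=20$.
This contradicts (F2).

\textit{Part II: Solvable instances:~}
There is $\theta\in\{\pm1\}^{k+1}$ with $\theta_0=1$ and $q(\theta)=0$.
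The monomials obey $\dot\mu_j=-j\mu_j+D_j(u)\mu_{j-1}$, where $D_j(u)$ is linear in $u$.
For $D_j=D_j(\theta)$, we have $\|D_j\|\le4N$ and, by Euler's identity, $D_j\mu_{j-1}(\theta)=j\mu_j(\theta)$.

Take $\Lambda=200\diag(G^2\theta\theta^\top,1)$ and $T=\diag(1,G\theta)\in\R^{(k+2)\times2}$.
Let $P$ be block diagonal, with the block $2TP_*T^\top+\diag(0,I)$ for $(c,w)$, the block $2P_*$ for $(s,p)$, and
\[
 P^{(j)}=I+200G^2D_jP^{(j-1)}D_j^\top
\]
for $\mu_j$, $j\in[2:4]$.
Here, $P^{(1)}=I+20G^2\theta\theta^\top$ is the part of the first block that belongs to $w$.
Since $\mathbf q^\top D_4D_3D_2\theta=24q(\theta)=0$, the rank-one term of $P^{(1)}$ does not contribute to $\mathbf q^\top P^{(4)}\mathbf q$.
Hence, $\mathbf q^\top P^{(4)}\mathbf q\le4\|\mathbf q\|^2(60NG)^6\le\epsilon^{-2}$.

By~\eqref{eq:star}, the $(c,w)$ block of $W(P,\Lambda)$ is at least
$\left[\begin{smallmatrix}2&e_0^\top/G\\e_0/G&2I\end{smallmatrix}\right]\succeq I$.
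The $(s,p)$ block is at least $2I+(38-10)e_2e_2^\top$, and the $\mu_j$ block is at least $3P^{(j)}$.
The only coupling in $y^\top Wy$ is
\[
 -2\epsilon y_s\mathbf q^\top P^{(4)}y_{\mu_4}\ge-y_s^2-\|y_{\mu_4}\|_{P^{(4)}}^2.
\]
Thus, $W\succeq I$ and $P\succeq I$.
The claim follows from Proposition~\ref{prop:elim}b) and $\|\hat\Phi(x)\|\le2\|x\|$ for $\|x\|\le1$.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, every polynomial-time method that reports a valid stabilizable radius thus falls behind the optimally tuned design of~\cite{source} by an unbounded factor.
This includes any polynomial-time variant of the sum-of-squares designs in~\cite{sos,xie}.

\subsection{Data}\label{sec:data}

Even a known good ellipsoid can be too expensive to justify from data.
For $m\ge2$ and $\epsilon\in[0,1]$, let $\Sigma_\epsilon$ be the plant
\begin{align*}
 \dot c_j&=c_j-w_j+w_{j-1}^2,&&j\in[1:m],\\
 \dot w_j&=-w_j+u_j,&&j\in[1:m-1],\\
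 \dot w_m&=-w_m+(1-\epsilon w_m)u_m,
\end{align*}
where $w_0=0$.
The lifting $(x,w_1^2,\dots,w_{m-1}^2)$ is invariant for all $\epsilon$, and $N=3m-1$.
The linearization consists of $m$ decoupled copies of $(A_*,e_2)$, so its conditioning is independent of $m$.

Under invariance, noise-free data of full rank determine~\eqref{eq:model} exactly.
We therefore consider noisy derivatives, as in the experiment of~\cite[Sec.~VI-B]{source}, and take the noise to be Gaussian.
A \emph{procedure} selects $d$ points $(x,u)\in[-1,1]^{2m}\times[-1,1]^m$, possibly adaptively and at random.
At each point it observes $\dot x$ plus independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma>0$.
It then either gives up or returns a controller with the claim that all states of norm at most $R$ are steered to the origin.

\begin{theorem}\label{thm:data}
Let $R\ge1$ and $0<\delta<1/4$.

a) For $\Sigma_0$, the LMIs certify an RoA containing the ball of radius $R$ at level $c_r=(90R)^{-2^m}$.

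b) Suppose that a procedure returns a controller for $\Sigma_0$ with probability at least $1/2$, and that for each $\Sigma_\epsilon$ it makes a false claim with probability at most $\delta$. Then
\[
 d\ge\sigma^2R^{2^m}\ln\frac1{4\delta}.
\]
\end{theorem}
\begin{proof}
a) Put $\gamma_1=2R^2$, $\pi_j=2000\gamma_j^2$, and $\gamma_{j+1}=2\pi_j$.
Let $\Lambda=100\diag(\gamma_1,\dots,\gamma_m)$.
Let $P$ be block diagonal, with $\gamma_jP_*$ for $(c_j,w_j)$ and $\pi_j$ for $q_j=w_j^2$.
By~\eqref{eq:star} and $\dot q_j=-2q_j+2w_ju_j$, the corresponding blocks of $W$ are at least $\gamma_jI$ and equal to $2\pi_j$, respectively.
The only couplings in $y^\top Wy$ are $-2\pi_jy_{c_{j+1}}y_{q_j}\ge-\pi_j(y_{c_{j+1}}^2+y_{q_j}^2)$.
Hence, $W\succeq I$.
Moreover,
\[
 3\|P\|+3\|\Lambda B_0^\top\|\le4000\gamma_m=(8000R^2)^{2^{m-1}}\le(90R)^{2^m},
\]
so Proposition~\ref{prop:elim}b) applies.
For $\|x\|\le R$, we have $\hat\Phi(x)^\top P^{-1}\hat\Phi(x)\le R^2/\gamma_1+R^4/\pi_1\le1$.

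b) Let $\epsilon=R^{-2^{m-1}}$, and start $\Sigma_\epsilon$ at $c_1=R$ with all other states zero.
If $x(t)\to0$, then (F1) gives $\langle w_1\rangle=R$ and $\langle w_j\rangle=\langle w_{j-1}^2\rangle\ge\langle w_{j-1}\rangle^2$ for $j\ge2$.
Thus, $\langle w_m\rangle\ge1/\epsilon$, contradicting (F2).
Every claim made for $\Sigma_\epsilon$ is therefore false, and a controller is returned with probability at most $\delta$.

We conclude by the two-point method~\cite{tsybakov}.
On the sampling box, the vector fields of $\Sigma_0$ and $\Sigma_\epsilon$ differ by at most $\epsilon$.
By the chain rule, the Kullback--Leibler divergence between the two laws of the data is at most $d\epsilon^2/(2\sigma^2)$.
By data processing, it is at least the divergence between Bernoulli laws with parameters $1/2$ and $\delta$.
The latter exceeds $\frac12\ln\frac1{4\delta}$.
\end{proof}

For $R=2$, the required number of samples is doubly exponential in the lifted dimension, although all coefficients are bounded.
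The mechanism is an iterated form of peaking, cf.~\cite{peaking}.
Every successful trajectory from the state above leaves the sampling box by a doubly exponential distance.
The bound thus concerns extrapolation, which the invariance assumption permits and which the examples in~\cite{source} use.
It does not apply if samples can be taken along the whole transient.

\section{Conclusion}\label{sec:conclusion}

We showed that the regions certified by the design in~\cite{source} depend on the uncertainty ellipsoid but not on gain scheduling.
With many inputs, the unit ball is worst-case optimal up to a constant among efficient choices, unless $\mathrm P=\mathrm{NP}$.
With two inputs and large coefficients, the best radius is NP-hard to approximate within exponential factors.
For polynomial plants with many inputs, a computational gap persists for all design methods, and guarantees extrapolated from noisy data can need doubly exponentially many samples.

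These are worst-case statements about the inradius, and they leave room for heuristics that work well on particular plants.
It remains open whether Theorem~\ref{thm:plant} holds for a fixed number of inputs, and what the best constant in Theorem~\ref{thm:ball} is.

\end{document}
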